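\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\done}{\hfill$\square$\medskip}

\title{A direct proof of asymptotic normality for the scanning estimator with nonrandom missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof that the integrated scanning estimator of Ganguli \& Todem (2021) is asymptotically normal. The proof rests on two moment bounds and Fubini's theorem. It uses no earlier expansion, no uniform rate for kernel estimators and no stochastic equicontinuity. One further lemma yields weak convergence of the scan processes, with a bandwidth that may depend arbitrarily on the threshold. The hypotheses originally printed do not control the smoothing bias, and an example shows that the theorem can fail under them. We add a bias condition, which is necessary for the process limit, and an explicit lower bound on the kernel denominators.
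\end{abstract}

\noindent\textbf{Keywords:} Exponential tilting; Hoeffding projection; Kernel regression; Nonresponse instrument; Smoothing bias.

\section{Introduction}

When the chance of observing an outcome depends on the outcome itself, the observed data do not in general determine its distribution. A covariate that predicts the outcome but has no further effect on response, called a nonresponse instrument, can restore identification (Wang \emph{et al.}, 2014).

Let $y$ be a scalar outcome, observed when $\delta=1$, and let $x=(u,z)$ be always observed. Here $u\in\mathbb R^p$ has density $f$, and the instrument $z$ has a continuous distribution function. We work with the exponential tilting model (Kim \& Yu, 2011)
\begin{equation}\label{model}
\pi=\mathrm{pr}(\delta=1\mid y,x)=\{1+\rho(u)e^{\gamma_0y}\}^{-1},\qquad \rho=e^{g},
\end{equation}
where $g$ is unknown. Shao \& Wang (2016) profiled out $g$ by kernel smoothing and estimated $\gamma_0$ from a discrete instrument. Ganguli \& Todem (2021) apply this procedure to every dichotomization $I(z\le\xi)$ and average the resulting estimates over $\xi$. Their main result, Theorem 4, is the asymptotic normality of the average. Their Theorems 1--3 concern the estimates as processes in $\xi$.

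Their argument is the only one we know for these results. It imports the fixed-threshold expansion of Shao \& Wang (2016), under high-level conditions modelled on Newey \& McFadden (1994, \S8), and then seeks uniformity in $\xi$. The second step is incomplete. A limit is taken through an infinite sum without a summable bound, the jumps of the scan path at the observed values of $z$ are overlooked, and a remainder known to be small only pointwise is integrated. Uniform expansions for related kernel statistics are available through empirical process theory (Escanciano \emph{et al.}, 2014).

In this paper we prove the main theorem without that machinery, using two observations. First, the kernel estimator is evaluated only at the data. If $\Delta_i$ is the error of the kernel sums at $u_i$, a fourth moment calculation gives $\sum_i\Delta_i^4\to0$ in probability. This one fact keeps the denominators away from zero and removes the nonlinear remainder. Second, what is left is a double sum whose distance from a sum of independent terms is measured by a variance. Unlike a pointwise $o_p(1)$ statement, a variance bound can be integrated over $\xi$.

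The tools themselves are classical. The projection is that of Hoeffding (1948), applied to kernel statistics by Powell \emph{et al.} (1989). That integrals of a process can converge without tightness is well known (Cremers \& Kadelka, 1986). Influence functions of the form found below appear in Kim \& Yu (2011) and Shao \& Wang (2016). Complete proofs are in the Supplementary Material.

\section{The scanning method}

The target $\theta_0$ solves $E\{\eta(y,x,\theta_0)\}=0$, where $\eta$ has the dimension of $\theta$. Let $X_1,\dots,X_n$ be independent copies of $X=(y,x,\delta)$. Write $\Pn$ for the sample average and $\Gn=n^{1/2}(\Pn-E)$. Put
\[
a=1-\delta,\qquad b_\gamma=\delta e^{\gamma y},\qquad K_h(v)=h^{-p}K(v/h).
\]
For a function $c$ of $X$, define
\[
\hat c_h(v)=\Pn\{cK_h(v-u)\},\qquad \bar c_0(v)=E(c\mid u=v)f(v),\qquad \bar c_h=K_h*\bar c_0=E\hat c_h .
\]
The profile estimator of $\rho$ and its population version are
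\[
\hat\rho_{\gamma,h}=\hat a_h/\hat b_{\gamma,h},\qquad \rho_{\gamma,h}=\bar a_h/\bar b_{\gamma,h}.
\]
Model (\ref{model}) gives $E(a\mid y,x)=\rho(u)E(b_{\gamma_0}\mid y,x)$, so $\rho_{\gamma_0,0}=\rho$.

We stack the equation for $\gamma$ on the stratum $z\le\xi$ with the inverse propensity weighted equation for $\theta$. For $\lambda=(\gamma,\theta)\in\Lambda=\Gamma\times\Theta$, set
\[
\psi_\xi(\lambda,r)=\begin{pmatrix}(\delta+rb_\gamma-1)\,I(z\le\xi)\\ (\delta+rb_\gamma)\,\eta(y,x,\theta)\end{pmatrix},\qquad
\begin{aligned}
\Psi_n(\xi,h,\lambda)&=\Pn\psi_\xi\{\lambda,\hat\rho_{\gamma,h}(u)\},\\
\Psi(\xi,h,\lambda)&=E\psi_\xi\{\lambda,\rho_{\gamma,h}(u)\}.
\end{aligned}
\]
The true value $\lambda_0=(\gamma_0,\theta_0)$ satisfies $\Psi(\xi,0,\lambda_0)=0$ for every $\xi$.

Let $\Xi^*$ be the set of thresholds and $h_\xi=h_{\xi,n}$ the bandwidth used at $\xi$. The scan statistics are any $\tilde\lambda_\xi=(\tilde\gamma_\xi,\tilde\theta_\xi)\in\Lambda$ with
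\begin{equation}\label{root}
\sup_{\xi\in\Xi^*}|\Psi_n(\xi,h_\xi,\tilde\lambda_\xi)|=o_p(n^{-1/2}).
\end{equation}
Exact roots qualify, and we show that they exist with probability tending to one. Given weight matrices $W_\xi$ with limit $w_\xi$, the integrated estimator is
\[
\hat\theta=\Big(\int_{\Xi^*}W_\xi\,d\xi\Big)^{-1}\int_{\Xi^*}W_\xi\tilde\theta_\xi\,d\xi .
\]
Quantities integrated over $\xi$ are assumed jointly measurable, and suprema are understood in outer probability.

\section{Theory}

The regularity conditions are listed in the Appendix. To state the results, define
\[
J_\xi=\partial_\lambda\Psi(\xi,0,\lambda_0),\qquad \beta(\xi,h)=\Psi(\xi,h,\lambda_0),\qquad
\ell_\xi=\begin{pmatrix}I(z\le\xi)\\ \eta(y,x,\theta_0)\end{pmatrix},
\]
\[
\varphi_\xi=\psi_\xi\{\lambda_0,\rho(u)\}+(1-\delta/\pi)\,E(\ell_\xi\mid u,\delta=0).
\]
Thus $\beta$ is the smoothing bias of the estimating function, and $E\varphi_\xi=0$.

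\begin{theorem}\label{t1}
Under Conditions 1--6, $\sup_{\xi\in\Xi^*}|\tilde\lambda_\xi-\lambda_0|\to0$ in probability.
\end{theorem}

\begin{theorem}\label{t2}
Under Conditions 1--8, $n^{1/2}(\tilde\lambda_\xi-\lambda_0)=-J_\xi^{-1}\Gn\varphi_\xi+o_p(1)$ uniformly on $\Xi^*$. This process converges weakly, for the uniform norm, to a tight zero mean Gaussian process with covariance $J_\xi^{-1}E(\varphi_\xi\varphi_{\xi'}^T)J_{\xi'}^{-T}$. Conversely, under Conditions 1--7 it has a tight zero mean Gaussian limit only if Condition 8 holds.
\end{theorem}

These statements correspond to Theorems 1--3 of Ganguli \& Todem (2021). Their centring $\gamma_{0\xi}$ equals $\gamma_0$, because the true value solves every threshold equation. The main theorem, their Theorem 4, follows with an explicit variance.

\begin{theorem}\label{t3}
Let $\zeta_\xi$ be the $\theta$-block of $-J_\xi^{-1}\varphi_\xi$, and let
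\[
\zeta=\Big(\int_{\Xi^*}w_\xi\,d\xi\Big)^{-1}\int_{\Xi^*}w_\xi\zeta_\xi\,d\xi .
\]
Under Conditions 1--9, $\Sigma=E(\zeta\zeta^T)$ is finite and
\[
n^{1/2}(\hat\theta-\theta_0)=\Gn\zeta+o_p(1)\to N(0,\Sigma)\quad\mbox{in distribution.}
\]
\end{theorem}

The proof of Theorem \ref{t3} does not use Theorem \ref{t2}.

Two hypotheses go beyond the original list in substance. Condition 8 asks that the bias be $o(n^{-1/2})$. This is the purpose of the original requirement $nh^{2m}\to0$ for a kernel of order $m$, but that requirement does not achieve it, as \S\ref{example} shows. Condition 6 keeps the means of the kernel denominators away from zero. It is the counterpart, for the kernel sums, of the lower bound implicit in their Condition 6(1), which linearizes the ratio throughout a ball. The Appendix gives a full comparison.

\section{An example}\label{example}

We show that asymptotic normality can fail under the conditions as originally printed. Let $p=1$, $\gamma_0=0$, $\eta=y-\theta$, $\Gamma=[-1,1]$ and $\Theta=\Xi^*=[0,1]$. Choose $\rho$ positive and continuously differentiable, equal to $1+v|v|$ near $v=0$, and constant on each of $(-\infty,-1/2]$ and $[1/2,\infty)$. Let $u$ have density $\kappa(1+\rho)$ on $U=[-1,1]$, where $\kappa$ is a normalizing constant. Let $y\sim\mathrm{Bernoulli}(1/2)$ and $\varepsilon\sim N(0,1)$, with $u,y,\varepsilon$ independent, and put $z=y+I(u>0)+\varepsilon$. Take $h=n^{-1/7}$ and the fourth-order kernel
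\[
K(t)=\tfrac{105}{64}(1-t^2)^2(1-3t^2)I(|t|\le1),\qquad \mu_3=\int|t|^3K(t)\,dt=-\tfrac{7}{256}.
\]

Let $\Phi$ be the standard normal distribution function and $\tau=e^\gamma/(1+e^\gamma)$. The two coordinates of $\Psi(\xi,0,\lambda)$ are
\[
(\tau-\tfrac12)E\big(a\,[\Phi\{\xi-1-I(u>0)\}-\Phi\{\xi-I(u>0)\}]\big),\qquad (\tau-\tfrac12)Ea+\tfrac12-\theta .
\]
Hence Conditions 1 and 7 hold, and $J_\xi$ has rows $(j_\xi,0)$ and $(k,-1)$ with $j_\xi<0<k$. Condition 6 holds because $\bar b_{\gamma,0}=\kappa Ee^{\gamma y}$ on $U$ and $\int_0^sK\ge0$ for $s\ge0$. Conditions 2--5 are immediate.

The original conditions also hold, with their $d=1$ and $m=4$, reading ``any $\epsilon$'' in their Condition 7 as ``some $\epsilon$''. Indeed, $y$ is bounded, $\pi$ is bounded away from $0$ and $1$, and their $\Gamma^\xi$ is $E\{I(z\le\xi)\delta y\rho(u)\}>0$. Their $\nu^\xi(v)=f(v)\,\mathrm{pr}(z\le\xi\mid u=v)\{1,-\rho(v)\}$ is bounded, compactly supported and almost everywhere continuous. Finally, $\zeta_\xi$ is bounded and $E\zeta_\xi^2\ge\mathrm{var}(y)$.

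For small $h$ we have $\rho_{\gamma_0,h}=K_h*\rho$ on $U$, because $\bar b_{\gamma_0,0}$ is constant there and $\rho$ is constant near the endpoints. By symmetry of $K$,
\[
\int_0^1(K_h*\rho-\rho)=\int K(t)\Big(\int_1^{1+ht}\rho-\int_0^{ht}\rho\Big)dt=-\mu_3h^3/3 ,
\]
and the integral over $[-1,0]$ is $\mu_3h^3/3$. Therefore
\[
\beta(\xi,h)=\kappa\int_UE(\ell_\xi\mid u=v)(K_h*\rho-\rho)(v)\,dv=\tfrac16\kappa\mu_3h^3\,\big(\Phi(\xi)-\Phi(\xi-2),\ 0\big)^T .
\]
Now $n^{1/2}h^3\to\infty$. Expansion (\ref{uniform}) below, which does not use Condition 8, shows that $h^{-3}(\tilde\theta_\xi-\theta_0)$ converges uniformly in probability to a strictly negative continuous function. So $n^{1/2}(\hat\theta-\theta_0)\to-\infty$ in probability, for all weights satisfying Condition 9.

\section{Discussion}

The proof of Theorem \ref{t2} is uniform in the bandwidth. Theorem \ref{t2}'s expansion, and hence Theorem \ref{t3}, therefore extend to data-dependent bandwidths that lie in the range of Condition 5 with probability tending to one and satisfy Condition 8 in probability. The same proofs also cover the unnormalized estimator of the mean, for which the second block of $\psi_\xi$ is $(\delta+rb_\gamma)y-\theta$.

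Condition 6 is a real restriction. It confines $u$ to a set of finite volume and so excludes a normal auxiliary variable. We do not claim that it is necessary, and we have not treated densities that decay to zero.

\section*{Appendix}
\begin{center}\emph{Key regularity conditions}\end{center}

\begin{condition}
The sets $\Gamma$, $\Theta$ and $\Xi^*$ are compact, and $\lambda_0$ is interior to $\Lambda$. For each $\xi\in\Xi^*$, $\lambda_0$ is the only zero of $\Psi(\xi,0,\cdot)$ in $\Lambda$.
\end{condition}

\begin{condition}
The kernel is symmetric and continuously differentiable, $\int K=1$, and $|K(v)|+|\nabla K(v)|\le C(1+|v|)^{-p-2}$.
\end{condition}

\begin{condition}
For each $\gamma$ in an open interval containing $\Gamma$ and $0$, the function $E(e^{4\gamma y}\mid u)f(u)$ is bounded.
\end{condition}

Fix $\gamma_-<\gamma_+$ in this interval with $\Gamma\cup\{0\}\subset(\gamma_-,\gamma_+)$, and put $B=1+e^{\gamma_-y}+e^{\gamma_+y}$.

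\begin{condition}
The function $\eta$ is continuously differentiable in $\theta$, $E\{B\sup_{\Theta}(|\eta|+|\partial_\theta\eta|)\}<\infty$, and $E\{B^2|\eta(y,x,\theta_0)|^2\mid u\}f(u)$ is bounded.
\end{condition}

\begin{condition}
The bandwidths are nonrandom, and $h_-=\inf_\xi h_\xi$ and $h_+=\sup_\xi h_\xi$ satisfy $h_+\to0$ and $nh_-^{2p}\to\infty$.
\end{condition}

\begin{condition}
There are a set $U$ with $\mathrm{pr}(u\in U)=1$ and constants $c_0>0$, $h_0\in(0,1]$ such that $\bar b_{\gamma,h}\ge c_0$ on $U$ for all $\gamma\in\Gamma$ and $0\le h\le h_0$.
\end{condition}

\begin{condition}
The matrix $J_\xi$ is nonsingular for each $\xi\in\Xi^*$.
\end{condition}

\begin{condition}
The bias satisfies $\sup_{\xi\in\Xi^*}|\beta(\xi,h_\xi)|=o(n^{-1/2})$.
\end{condition}

\begin{condition}
The set $\Xi^*$ has positive length, and $\sup_\xi|W_\xi-w_\xi|\to0$ in probability, where $w_\xi$ is nonrandom, bounded and positive definite.
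\end{condition}

Conditions 1--3, 7 and 9 are explicit forms of the original assumptions on identification, the kernel, moments, rank and weights. We have specified the tails of $K$ and the range of $\gamma$, stated identification for the unconditional moment that is actually estimated, and differentiated through the profile in the rank condition. Condition 5 is weaker than the original bandwidth condition. Condition 4 follows from Conditions 3 and 6 for the mean, which is the only case treated in the original proofs. We do not need their high-level linearization and continuity assumptions, or their finite variance assumption.

Condition 6 holds, for example, if $U$ is a box, $K\ge0$, $K(0)>0$, and $\bar b_{\gamma,0}$ is bounded away from zero on $U$, uniformly in $\gamma$. For Condition 8, note that $|\beta(\xi,h)|\le C\int_U|\rho_{\gamma_0,h}-\rho|$. Suppose that $U$ is a box, $K$ has compact support and order $m$, and $\bar a_0$ and $\bar b_{\gamma_0,0}$ have $m$ continuous derivatives on $U$. If $m=2$, or if $g$ is constant near the boundary, Taylor's formula makes this integral $O(h^m)$. Condition 8 then follows from the original requirement $nh_+^{2m}\to0$.

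\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Cremers, H. \& Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. \emph{Stoch. Proc. Appl.} 21, 305--317.
\item Escanciano, J. C., Jacho-Ch\'avez, D. T. \& Lewbel, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. \emph{J. Econometrics} 178, 426--443.
\item Ganguli, A. \& Todem, D. (2021). Nonparametric scanning for nonrandom missing data with continuous instrumental variables. arXiv:2111.09429.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Jones, R. L., Kaufman, R., Rosenblatt, J. M. \& Wierdl, M. (1998). Oscillation in ergodic theory. \emph{Ergod. Th. Dynam. Sys.} 18, 889--935.
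\item Kim, J. K. \& Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. \emph{J. Am. Statist. Assoc.} 106, 157--165.
\item Newey, W. K. \& McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.
\item Powell, J. L., Stock, J. H. \& Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57, 1403--1430.
\item Shao, J. \& Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. \emph{Biometrika} 103, 175--187.
\item Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item Tao, T. (2008). Norm convergence of multiple ergodic averages for commuting transformations. \emph{Ergod. Th. Dynam. Sys.} 28, 657--688.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
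\item Wang, S., Shao, J. \& Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statist. Sinica} 24, 1097--1116.
\end{description}

\newpage
\begin{center}\textbf{\large Supplementary Material}\end{center}
\section*{Proofs of the technical results}

Conditions 1--6 hold throughout, $n$ is large, and $C$ is a generic constant. Every $o_p(1)$ term is uniform in $\xi\in\Xi^*$, $h\in[h_-,h_+]$ and $\lambda\in\Lambda$. Write $b=b_{\gamma_0}$, $\rho_h=\rho_{\gamma_0,h}$ and $A=B\{1+|\eta(y,x,\theta_0)|\}$. For $\gamma$ in the convex hull of $\Gamma$,
\begin{equation}\label{moments}
|y^jb_\gamma|\le CB\quad(j=0,1,2),\qquad E(B^4+A^2\mid u)f(u)\le C .
\end{equation}
The set $U$ has finite volume, since $c_0|U|\le Eb$, and so $E(B^4+A^2)<\infty$. Also $h\,\partial_hK_h=L_h$, where $L(v)=-pK(v)-v^T\nabla K(v)$ is bounded and integrable.

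Besides the ordinary central limit theorem, Theorems \ref{t1} and \ref{t3} use two textbook facts.
\begin{itemize}
\item[(a)] If $q\in L^2(\mathbb R^p)$, then $K_h*q\to q$ almost everywhere and in $L^2$ as $h\to0$ (Stein, 1970, Ch.~III, \S2.2).
\item[(b)] Let $F(X,t)$, with $t$ in a compact set, have an integrable envelope and be almost surely continuous at each fixed $t$. Then $EF$ is continuous and $\sup_t|\Pn F-EF|\to0$ in probability (Newey \& McFadden, 1994, Lemma 2.4).
\end{itemize}

\begin{lemma}\label{l1}
Let $\Delta_i$ be the supremum of $|\hat c_h(u_i)-\bar c_h(u_i)|$ over $h\in[h_-,h_+]$ and $c\in\{a,b_\gamma,yb_\gamma:\gamma\in\Gamma\}$. Then $E\sum_i\Delta_i^4\le C/(nh_-^{2p})\to0$.
\end{lemma}

\noindent\textbf{Proof.} Let $k\in\{K,L\}$ and $|c|\le CB$, and put
\[
F=n^{-1}\sum_j\{c_jk_h(u_1-u_j)-(k_h*\bar c_0)(u_1)\}.
\]
Given $X_1$, the summands with $j\ge2$ are independent and centred. By (\ref{moments}), their second and fourth moments are at most $Ch^{-p}$ and $Ch^{-3p}$. The summand with $j=1$ has fourth moment at most $Ch^{-4p}$. Since $nh^p\ge1$,
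\[
EF^4\le Cn^{-4}(n^2h^{-2p}+nh^{-3p}+h^{-4p})\le C(nh^p)^{-2}.
\]
To take suprema, apply successively
\begin{equation}\label{ftc}
\sup_h|F|\le|F(h_+)|+\int_{h_-}^{h_+}|h\,\partial_hF|\,\frac{dh}h,\qquad
\sup_\gamma|F|\le|F(\gamma_0)|+\int_{\min\Gamma}^{\max\Gamma}|\partial_\gamma F|\,d\gamma .
\end{equation}
The derivatives only replace $K$ by $L$ and $c$ by $yc$, so the same moment bound applies to them. Minkowski's inequality and $\int_{h_-}^\infty h^{-p/2}\,dh/h=(2/p)h_-^{-p/2}$ give $E\Delta_1^4\le C(nh_-^p)^{-2}$. \done

In particular, $\max_i\Delta_i=o_p(1)$. With probability tending to one, all denominators $\hat b_{\gamma,h}(u_i)$ therefore exceed $c_0/2$.

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}.} By Lemma \ref{l1}, replacing $\hat\rho_{\gamma,h}$ by $\rho_{\gamma,h}$ changes $\Psi_n$ and $\partial_\lambda\Psi_n$ by $O_p(\max_i\Delta_i)=o_p(1)$.

The function $\psi_\xi\{\lambda,\rho_{\gamma,h}(u)\}$ and its $\lambda$-derivative have integrable envelopes. They are almost surely continuous at each point $(\xi,h,\lambda)$ of $\Xi^*\times[0,h_0]\times\Lambda$. Indeed, $z$ has no atoms, continuity at $h=0$ follows from (a), and $\bar b_{\gamma,h}$ and $\partial_\gamma\bar b_{\gamma,h}$ are uniformly Lipschitz in $\gamma$ by (\ref{moments}). By (b), $\Psi$ and $\partial_\lambda\Psi$ are continuous, and since $h_+\to0$,
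\begin{equation}\label{ulln}
\Psi_n(\xi,h,\lambda)=\Psi(\xi,0,\lambda)+o_p(1),\qquad
\partial_\lambda\Psi_n(\xi,h,\lambda)=\partial_\lambda\Psi(\xi,0,\lambda)+o_p(1).
\end{equation}
By Condition 1, $|\Psi(\xi,0,\lambda)|$ has a positive minimum on the compact set where $|\lambda-\lambda_0|\ge\epsilon$. The theorem follows from (\ref{root}). \done

Under Condition 7, $J_\xi^{-1}$ is continuous and hence bounded. By (\ref{ulln}), with probability tending to one, all the maps $\lambda\mapsto\lambda-J_\xi^{-1}\Psi_n(\xi,h_\xi,\lambda)$ are contractions of a small ball about $\lambda_0$ into itself. So exact roots exist.

Next, let $s_\xi(v)=E(b\ell_\xi\mid u=v)f(v)$, which is bounded. With the convention $K_0*q=q$, define for $0\le h\le h_0$
\[
\chi_{\xi,h}=a\,\{K_h*(s_\xi/\bar b_h)\}(u)-b\,\{K_h*(\rho_hs_\xi/\bar b_h)\}(u),\qquad
\varphi_{\xi,h}=\psi_\xi\{\lambda_0,\rho_h(u)\}+\chi_{\xi,h}.
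\]
Functions on $U$ are extended by zero before convolution. Model (\ref{model}) gives $a-\rho b=1-\delta/\pi$ and $s_\xi/\bar b_0=E(\ell_\xi\mid u,\delta=0)$, so $\varphi_{\xi,0}=\varphi_\xi$.

\begin{lemma}\label{l2}
There is a statistic $R_n$ with $E|R_n(\xi,h)|^2\le C/(nh^p)$ such that
\[
n^{1/2}\Psi_n(\xi,h,\lambda_0)=n^{1/2}\beta(\xi,h)+\Gn\varphi_{\xi,h}+R_n(\xi,h)+o_p(1).
\]
Moreover, $\sup_\xi E|\varphi_{\xi,h}-\varphi_\xi|^2\to0$ as $h\to0$.
\end{lemma}

\noindent\textbf{Proof.} Put $D_h=(\hat a_h-\rho_h\hat b_h)/\bar b_h$, so that $|D_h(u_i)|\le C\Delta_i$. The identity $\hat\rho_{\gamma_0,h}-\rho_h=D_h\bar b_h/\hat b_h$ shows that $\hat\rho_{\gamma_0,h}-\rho_h=D_h+O(\Delta_i^2)$ at $u_i$. By the Cauchy--Schwarz inequality and Lemma \ref{l1},
\[
n^{-1/2}\sum_iA_i\Delta_i^2\le(\Pn A^2)^{1/2}\Big(\sum_i\Delta_i^4\Big)^{1/2}=o_p(1).
\]
Since $\psi_\xi(\lambda_0,r)$ is affine in $r$ with slope $b\ell_\xi$, we obtain
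\[
n^{1/2}\Psi_n(\xi,h,\lambda_0)=n^{1/2}\beta(\xi,h)+\Gn\psi_\xi\{\lambda_0,\rho_h(u)\}+V_n+o_p(1),
\]
where
\[
V_n=n^{1/2}\Pn\{b\ell_\xi D_h(u)\}=n^{-3/2}\sum_{i,j}H_{ij},\qquad
H_{ij}=b_i\ell_{\xi i}\,K_h(u_i-u_j)\,\frac{a_j-\rho_h(u_i)b_j}{\bar b_h(u_i)} .
\]

For $i\ne j$, the definition of $\rho_h$ gives $E(H_{ij}\mid X_i)=0$, while $E(H_{ij}\mid X_j)=\chi_{\xi,h}(X_j)$. In particular, $E\chi_{\xi,h}=0$. Define
\[
R_n=n^{-3/2}\sum_{i\ne j}\{H_{ij}-\chi_{\xi,h}(X_j)\}.
\]
Each summand is centred given either observation, so summands belonging to different unordered pairs are uncorrelated. As $|H_{ij}|\le CA_iB_j|K_h(u_i-u_j)|$, (\ref{moments}) gives
\[
E|R_n|^2\le2n^{-1}E|H_{12}|^2\le C/(nh^p).
\]
The omitted terms with $i=j$ contribute at most $Cn^{-1/2}h_-^{-p}\,\Pn(AB)=o_p(1)$. Hence
\begin{equation}\label{proj}
V_n=\Gn\chi_{\xi,h}+R_n+o_p(1),
\end{equation}
which proves the expansion.

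For the last claim, let $(\xi',h)\to(\xi,0)$. Then $s_{\xi'}\to s_\xi$ in $L^2$, because $z$ has no atoms, and $\bar a_h,\bar b_h$ converge boundedly almost everywhere. So the two functions convolved in $\chi_{\xi',h}$ converge in $L^2$. Their convolutions have the same limits, by (a) and the uniform boundedness of convolution with $K_h$ on $L^2$. With (\ref{moments}) and dominated convergence, this gives $E|\varphi_{\xi',h}-\varphi_\xi|^2\to0$. Compactness of $\Xi^*$ yields uniformity. \done

\noindent\textbf{Proof of Theorem \ref{t3}.} Integrate $\partial_\lambda\Psi_n$ along the segment from $\lambda_0$ to $\tilde\lambda_\xi$. By (\ref{root}), (\ref{ulln}) and Theorem \ref{t1},
\[
\Psi_n(\xi,h_\xi,\lambda_0)+\{J_\xi+o_p(1)\}(\tilde\lambda_\xi-\lambda_0)=o_p(n^{-1/2}).
\]
Put $Z_n(\xi)=\Gn(\varphi_{\xi,h_\xi}-\varphi_\xi)+R_n(\xi,h_\xi)$. Condition 7 and Lemma \ref{l2} give
\begin{equation}\label{master}
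n^{1/2}(\tilde\lambda_\xi-\lambda_0)=-\{J_\xi^{-1}+o_p(1)\}\{n^{1/2}\beta(\xi,h_\xi)+\Gn\varphi_\xi+Z_n(\xi)+o_p(1)\}.
\end{equation}
By Lemma \ref{l2}, $\sup_\xi E|Z_n(\xi)|^2\to0$, and also $\sup_\xi E|\varphi_\xi|^2<\infty$. Fubini's theorem therefore gives
\[
\int_{\Xi^*}|Z_n(\xi)|\,d\xi=o_p(1),\qquad \int_{\Xi^*}|\Gn\varphi_\xi|\,d\xi=O_p(1).
\]
Multiply the $\theta$-block of (\ref{master}) by $W_\xi$ and integrate. Conditions 8 and 9 yield $n^{1/2}(\hat\theta-\theta_0)=\Gn\zeta+o_p(1)$. The variable $\zeta$ is centred, and it is square integrable by Minkowski's inequality. The central limit theorem completes the proof. \done

This finishes the proof of the main theorem. For Theorem \ref{t2} we must show that $Z_n$ is uniformly small, and we use two more textbook facts.
\begin{itemize}
\item[(c)] The maximal function $Mq=|q|+\sup_{h>0}|K_h|*|q|$ satisfies $\|Mq\|_2\le C\|q\|_2$ (Stein, 1970, Ch.~I, \S1 and Ch.~III, \S2.2).
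\item[(d)] Suppose that, for every $\epsilon\in(0,1)$, a class of functions of $X$ is covered by $C\epsilon^{-C}$ brackets of mean square width at most $\epsilon^2$. Then it is Donsker (van der Vaart, 1998, Theorem 19.5). Thus $\Gn$ converges weakly on the class to a tight zero mean Gaussian process, and $\Gn(F-F')=o_p(1)$ uniformly over pairs with $E(F-F')^2\le\epsilon_n$, for any $\epsilon_n\to0$.
\end{itemize}

Call a uniformly bounded class of functions on $U$ \emph{small} if, for every $\epsilon\in(0,1)$, it is covered by $C\epsilon^{-C}$ brackets of $L^2(U)$ width at most $\epsilon$. Products of small classes are small, and so are quotients with denominators bounded away from zero. The next lemma is a weak relative of the oscillation inequalities of Jones \emph{et al.} (1998). Its proof uses the energy increment device familiar from ergodic theory (e.g., Tao, 2008).

\begin{lemma}\label{l3}
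If $\mathcal Q$ is small, so is the class of restrictions to $U$ of $K_h*q$, for $q\in\mathcal Q$ and $0\le h\le1$.
\end{lemma}

\noindent\textbf{Proof.} If $q,q'$ lie in a bracket $[l,r]$, then $|K_h*q-K_h*q'|\le M(r-l)$. By (c), it suffices to treat a single $q$, with constants depending on $q$ only through $\sup|q|$.

Let $G_t$ be the $N(0,t^2I_p)$ density, $q_t=G_t*q$ and $q_0=q$. Plancherel's theorem gives $\|q_s-q_t\|_2^2\le\|q_s\|_2^2-\|q_t\|_2^2$ for $s\le t$. Since $\|q_t\|_2$ is continuous in $t$, we can split $[0,1]$ into at most $C\epsilon^{-2}$ intervals $[s,t]$ with $\|q_s-q_t\|_2\le\epsilon$. On such an interval write
\[
K_h*q-q_t=(K_h-K_h*G_s)*q+K_h*(q_s-q_t)+(K_h*G_t-G_t)*q .
\]
Both $K$ and $G_1$ have integrable gradients and finite first moments. The first and third terms are therefore bounded by $Cs/h$ and $Ch/t$. For $s/\epsilon\le h\le\epsilon t$ we get $|K_h*q-q_t|\le C\epsilon+M(q_s-q_t)$, so one bracket of width $C\epsilon$ serves for all these $h$.

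The other $h\in[s,t]$ occupy at most two intervals, each of length at most $\log(1/\epsilon)$ on the logarithmic scale. Since $|h\,\partial_hK_h*q|=|L_h*q|\le C$, they need at most $C\epsilon^{-2}$ further brackets of width $C\epsilon$. \done

\noindent\textbf{Proof of Theorem \ref{t2}.} Only the first coordinate of $s_\xi$ depends on $\xi$, and it is bounded and monotone in $\xi$. So the coordinates of $s_\xi$ form small classes. By Lemma \ref{l3}, so do $\bar a_h$, $\bar b_h$, $\rho_h$ and the two convolutions in $\chi_{\xi,h}$.

Each coordinate of $\chi_{\xi,h}$ or $\varphi_{\xi,h}$ is a finite sum of products of three factors: a fixed variable bounded by $CA$, a member of a small class evaluated at $u$, and possibly $I(z\le\xi)$. The indicators are covered by $C\epsilon^{-2}$ brackets of $L^2$ width $\epsilon$ under the law of $X$ weighted by $A^2$. By (\ref{moments}), fact (d) therefore applies to both families. With Lemma \ref{l2}, this gives $\Gn(\varphi_{\xi,h}-\varphi_\xi)=o_p(1)$.

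It remains to bound $R_n$. The derivative $h\,\partial_hH_{ij}$ is also centred given $X_i$, and it obeys the bound for $H_{ij}$ with $|K_h|+|L_h|$ in place of $|K_h|$. The variance calculation in Lemma \ref{l2}, together with (\ref{ftc}), gives
\[
E\sup_h|R_n(\xi,h)|^2\le C/(nh_-^p)\quad\mbox{for each }\xi .
\]
Cut the real line into $N=\lceil n^{1/2}\rceil$ intervals $S_k$ such that $b^{(k)}=bI(z\in S_k)$ has mean $Eb/N$. Choose $\xi_k\in S_k\cap\Xi^*$ whenever this set is nonempty. Then
\[
E\max_k\sup_h|R_n(\xi_k,h)|^2\le CN/(nh_-^p)\to0 .
\]

Now move $\xi_k$ to any $\xi\in S_k\cap\Xi^*$ and use (\ref{proj}). The term $\Gn\chi_{\xi,h}$ changes by $o_p(1)$, by (d), since $E|\chi_{\xi,h}-\chi_{\xi_k,h}|^2\le C\|s_\xi-s_{\xi_k}\|_2^2\le C/N$. The term $V_n$ changes by at most
\[
C\max_i\Delta_i\;n^{1/2}\Pn b^{(k)}\le C\max_i\Delta_i\,\Big[Eb+\Big\{\sum_j(\Gn b^{(j)})^2\Big\}^{1/2}\Big]=o_p(1),
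\]
because the last sum has mean at most $Eb^2$. So $R_n=o_p(1)$ uniformly. Under Conditions 1--7, (\ref{master}) becomes
\begin{equation}\label{uniform}
n^{1/2}(\tilde\lambda_\xi-\lambda_0)=-\{J_\xi^{-1}+o_p(1)\}\{n^{1/2}\beta(\xi,h_\xi)+\Gn\varphi_\xi+o_p(1)\}.
\end{equation}
Condition 8 and (d) now give the expansion and the weak limit.

If Condition 8 fails, then along a subsequence there are $\xi_n\to\xi$ such that $n^{1/2}\beta(\xi_n,h_{\xi_n})$ diverges in norm or has a nonzero limit. By (\ref{uniform}), $n^{1/2}(\tilde\lambda_{\xi_n}-\lambda_0)$ then diverges in probability or has a normal limit with nonzero mean. Either outcome rules out a tight zero mean Gaussian limit in the uniform norm. \done

\end{document}
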